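# A SHORT CONVERGENCE PROOF FOR A FEASIBLE METHOD FOR SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Wang and Yuan that the solutions of their inner approximations of a semi-infinite program accumulate only at optimal solutions. As in their work, the convexification parameters are bounded and the mesh size tends to zero. The extended Mangasarian–Fromovitz constraint qualification is needed at only one optimal solution, with a direction that respects the box constraint. The idea is to read this qualification as the negativity of a single continuous function. The mean value theorem then gives a feasible comparison point, and with it an error bound for the optimal value that is quadratic in the mesh size. We also bound the number of iterations of the adaptive subdivision algorithm, provided that its subproblems can be solved as prescribed. As the tolerances vanish, every accumulation point of its outputs that satisfies the constraint qualification is a Karush–Kuhn–Tucker point.

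**Key words.** semi-infinite programs, inner approximation, constraint qualification, adaptive subdivision

**AMS subject classifications.** 90C34, 90C26, 90C30

## 1. Introduction.

We study the semi-infinite program

$$
(P)\qquad \min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le 0\quad\forall y\in Y,
$$

where $X\subset\mathbb R^n$ is a compact box with nonempty interior, $Y=[a,b]$ with $a<b$, $f\in C^1(\mathbb R^n,\mathbb R)$, and $g\in C^2(\mathbb R^n\times\mathbb R,\mathbb R)$. Put

$$
F=\{x\in\mathbb R^n\mid g(x,y)\le0\ \ \forall y\in Y\}.
$$

We assume that $X\cap F\ne\emptyset$, so that $(P)$ attains its optimal value $\nu$. A solution always means a global minimizer. Applications and numerical methods are surveyed in [5, 8].

Discretizing $Y$ enlarges the feasible region and may therefore produce infeasible points. Floudas and Stein [3] avoid this by overestimating $g$ with functions that are concave in $y$. Mitsos [9] restricts the right-hand side of the discretized constraints. Wang and Yuan [15] use overestimators that are convex in $y$, which amounts to imposing an explicit margin at each grid point.

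The main convergence theorem of Wang and Yuan [15, Theorem 3.6] assumes the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) on all of $F$. It states that, along nested subdivisions with mesh size tending to zero, the solutions of the approximate problems accumulate only at solutions of $(P)$. Two conventions of that paper belong to the hypotheses. Stationary points, and with them the minimizers, lie in the interior of $X$ [15, section 2.3], and the convexification parameters have a common bound [15, (3.7)]. Section 5 shows that neither can simply be omitted.

The proof in [15] has three stages. The approximate regions are shown to converge as sets when the Slater points are dense in $F$. Density is derived from EMFCQ, using a theorem on the boundary of $F$ from [6] and an expansion on a set of nearly active indices. Finally, set convergence is transferred to the minimizers.

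In this paper the three stages are replaced by the construction of one comparison point. The complete proof consists of Lemmas 2.1 and 2.2 and the proof of Theorem 3.1. It uses only elementary calculus, and it gives a stronger conclusion under weaker hypotheses.

The closest argument known to us is that of Schmid and Poursanidis [11, Proposition 2.4]. For constraints that are convex in $x$, they obtain a comparison point by moving from a solution toward a Slater point. Moving along a Mangasarian–Fromovitz direction is also classical. Error bounds that are linear in the perturbation belong to Robinson's stability theory [10], and rates for ordinary discretization were obtained by Still [13]. Our contribution is the short treatment of the nonconvex case through Lemma 2.2.

Section 2 contains the two lemmas. Section 3 proves the main theorem and then treats the adaptive algorithm. Section 4 gives extensions and a comparison with other proofs, section 5 an example, and section 6 our conclusions.

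## 2. Preliminaries.

We first describe the approximate problems of [15] and then rewrite the constraint qualification.

### 2.1. Upper bound functions.

A subdivision $T$ is a set of nodes $a=\tau_0<\dots<\tau_N=b$. Its cells are the intervals $I=[\tau_{i-1},\tau_i]$. We write $|I|$ and $m_I$ for the length and midpoint of $I$, and $|T|=\max_I|I|$. Each cell carries a parameter $\alpha_I$ with

$$
\max\Big\{0,\ \max_{(x,y)\in X\times I}-\nabla^2_{yy}g(x,y)\Big\}\le\alpha_I\le\tilde\alpha, \tag{2.1}
$$

where $\tilde\alpha>0$ is fixed throughout the paper.

The margin of a cell is $s_I=\alpha_I|I|^2/8$. The margin $s(\tau)$ of a node is the largest margin of a cell adjacent to it. The approximate region and the approximate problem are

$$
F(\alpha,T)=\{x\in\mathbb R^n\mid g(x,\tau)+s(\tau)\le0\ \ \forall\tau\in T\},
$$

$$
(P(\alpha,T))\qquad \min_{x\in X}\ f(x)\quad\text{s.t.}\quad x\in F(\alpha,T).
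$$

The largest margin satisfies

$$
e(\alpha,T):=\max_I s_I\le\frac{\tilde\alpha}{8}|T|^2. \tag{2.2}
$$

The method of [15] is built on the following observation.

**LEMMA 2.1.** *If $x\in X\cap F(\alpha,T)$, then for every cell $I$,*

$$
g(x,y)+\frac{\alpha_I}{2}(y-m_I)^2\le0\qquad\forall y\in I. \tag{2.3}
$$

*In particular, $x\in F$.*

*Proof.* By (2.1), the left-hand side is convex in $y$ on $I$. At either endpoint $\tau$ of $I$ it equals $g(x,\tau)+s_I\le0$. □

### 2.2. Constraint qualification.

We call $d\in\mathbb R^n$ an *MF direction* at $z\in F$ if

$$
d^\top\nabla_xg(z,y)<0\quad\text{for all }y\in Y\text{ with }g(z,y)=0.
$$

EMFCQ holds at $z$ if such a direction exists. The definition says that, for every $y\in Y$, at least one of the numbers $g(z,y)$ and $d^\top\nabla_xg(z,y)$ is negative. This persists when the two numbers are evaluated at *different* points near $z$.

**LEMMA 2.2.** *Let $d$ be an MF direction at $z\in F$. Then there are $c>0$ and an open ball $B$ centered at $z$ such that*

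$$
\min\{g(x,y),\ d^\top\nabla_xg(w,y)\}\le-c\qquad\forall x,w\in B,\ y\in Y. \tag{2.4}
$$

*Proof.* The left-hand side is a continuous function $h(x,w,y)$, and $h(z,z,\cdot)$ is negative on the compact set $Y$. Write $\max_{y\in Y}h(z,z,y)=-2c$. Uniform continuity of $h$ on compact sets gives $B$. □

Treating constraint values and directional derivatives together, so as to avoid active sets, is a device familiar from methods of feasible directions [14].

## 3. Analysis of the method.

### 3.1. Approximation.

The main theorem requires the following condition.

**(A)** *Some solution $z$ of $(P)$ has an MF direction $d$ with $z+d\in X$.*

If EMFCQ holds at a solution in the interior of $X$, then (A) follows by shortening $d$. Thus the hypotheses of [15, Theorem 3.6] imply (A), and that theorem is contained in part (ii) below.

**THEOREM 3.1.** *Assume* (A), *and let all parameters satisfy* (2.1).

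(i) *There are constants $e_0>0$ and $C\ge0$, depending only on $(P)$, with the following property. If $e(\alpha,T)\le e_0$, then $(P(\alpha,T))$ has a solution, and each solution $x^*$ satisfies*

$$
x^*\in X\cap F,\qquad 0\le f(x^*)-\nu\le C\,e(\alpha,T)\le\frac{C\tilde\alpha}{8}|T|^2.
$$

(ii) *If $|T_k|\to0$ and $x_k^*$ solves $(P(\alpha^k,T_k))$, then every accumulation point of $\{x_k^*\}$ solves $(P)$.*

*Proof.* Take $z,d$ from (A) and $c,B$ from Lemma 2.2. Put

$$
e=e(\alpha,T),\qquad t=e/c,\qquad x=z+td.
$$

Choose $e_0>0$ so small that $e\le e_0$ implies $t\le1$ and $x\in B$. Then $x\in X$, because $X$ is convex.

Fix $y\in Y$. The mean value theorem gives a point $w\in B$ between $z$ and $x$ such that

$$
g(x,y)=g(z,y)+t\,d^\top\nabla_xg(w,y)\le t\,d^\top\nabla_xg(w,y).
$$

By (2.4), either $g(x,y)\le-c$ or $d^\top\nabla_xg(w,y)\le-c$. In both cases,

$$
g(x,y)\le-ct=-e. \tag{3.1}
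$$

No margin exceeds $e$, so $x$ belongs to the compact set $X\cap F(\alpha,T)$. Hence $(P(\alpha,T))$ has a solution. Every solution $x^*$ lies in $X\cap F$ by Lemma 2.1, and therefore

$$
\nu\le f(x^*)\le f(x)\le\nu+\frac{L\|d\|}{c}\,e,\qquad L=\max_X\|\nabla f\|.
$$

Together with (2.2), this proves (i). Part (ii) follows because $f(x_k^*)\to\nu$, $f$ is continuous, and $X\cap F$ is closed. □

The subdivisions need not be nested. In the convex case [15, Corollary 3.7], the solutions may lie anywhere in the box.

**COROLLARY 3.2.** *Suppose that $g(\cdot,y)$ is convex for each $y\in Y$, and that some $\bar x\in X$ satisfies $g(\bar x,y)<0$ for all $y\in Y$. Then* (A) *holds, so Theorem 3.1 applies.*

*Proof.* Take any solution $z$ and put $d=\bar x-z$. If $g(z,y)=0$, convexity gives $d^\top\nabla_xg(z,y)\le g(\bar x,y)<0$. □

### 3.2. Adaptive subdivision algorithm.

The proof of the main theorem is now complete. We turn to the results of [15] on Karush–Kuhn–Tucker (KKT) points, beginning with the definition and the algorithm used there.

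**DEFINITION 3.3.** *A point $x\in X\cap F$ is an $(\epsilon,\delta)$ KKT point of $(P)$ if, for some $0\le r\le n$, there are $y_1,\dots,y_r\in Y$ and $\lambda_1,\dots,\lambda_r\ge0$ such that $g(x,y_i)\ge-\delta$ for all $i$ and*

$$
\Big\|\nabla f(x)+\sum_{i=1}^r\lambda_i\nabla_xg(x,y_i)\Big\|\le\epsilon. \tag{3.2}
$$

*For $(P(\alpha,T))$, the requirements are $x\in X\cap F(\alpha,T)$, $y_i\in T$, $g(x,y_i)+s(y_i)\ge-\delta$, and* (3.2). *A KKT point is a $(0,0)$ KKT point.*

**ALGORITHM 1** (Wang and Yuan [15]).

1. Choose $\epsilon,\delta>0$ and $(\alpha^0,T_0)$ with $X\cap F(\alpha^0,T_0)\neq\emptyset$. Put $j=0$.
2. Find an $(\epsilon,\delta/2)$ KKT point $x_j$ of $(P(\alpha^j,T_j))$.
3. Stop if $x_j$ is an $(\epsilon,\delta)$ KKT point of $(P)$.
4. For each node $\tau\in T_j$ with
$$
g(x_j,\tau)+s(\tau)\ge-\delta/2\quad\text{and}\quad g(x_j,\tau)<-\delta, \tag{3.3}
$$
mark an adjacent cell $I$ with $s_I=s(\tau)$, taking the left one in a tie. Cut each marked cell $I$ into three equal cells, with parameters that satisfy (2.1) and do not exceed $\alpha_I$. Leave the other cells unchanged.
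5. Call the result $(\alpha^{j+1},T_{j+1})$, increase $j$ by one, and return to step 2.

The subproblems remain feasible, as in [15, Lemma 3.11].

**LEMMA 3.4.** *In Algorithm 1, $X\cap F(\alpha^j,T_j)\subseteq X\cap F(\alpha^{j+1},T_{j+1})$.*

*Proof.* Let $x$ belong to the first set, and let $\tau$ be an endpoint of one of the thirds $J$ of a marked cell $I$. Then $|\tau-m_I|\ge|J|/2$, so $s_J\le\frac{\alpha_I}{2}(\tau-m_I)^2$. Now (2.3) gives $g(x,\tau)+s_J\le0$. □

As in [15], we assume that step 2 can be carried out. By the KKT theorem and Carathéodory's theorem, this is so whenever the subproblem has a local minimizer in the interior of $X$ that satisfies the Mangasarian–Fromovitz constraint qualification.

### 3.3. Convergence analysis.

The next two theorems contain [15, Theorems 3.13 and 3.14]. The first takes the lower bound on marked cells from [15, (3.17)] and replaces the subsequent limit argument by a count.

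**THEOREM 3.5.** *Let all parameters satisfy* (2.1), *and suppose that step 2 can always be carried out. Then Algorithm 1 stops. The total number of trisections, and hence the final value of $j$, is at most*

$$
\tfrac34(b-a)\sqrt{\tilde\alpha/\delta}.
$$

*Proof.* Lemma 2.1 gives $x_j\in X\cap F$. If the algorithm does not stop in step 3, one of the nodes $y_i$ from step 2 must therefore satisfy $g(x_j,y_i)<-\delta$. Thus at least one cell is marked.

By (3.3), a marked cell satisfies $\tilde\alpha|I|^2/8\ge s_I>\delta/2$. Its thirds are therefore longer than $\ell=\frac23\sqrt{\delta/\tilde\alpha}$. Each trisection thus raises the number of cells longer than $\ell$ by two, and this number cannot exceed $(b-a)/\ell$. □

**THEOREM 3.6.** *Let $x_j$ be an $(\epsilon_j,\delta_j)$ KKT point of $(P)$, for example the output of Algorithm 1 with these tolerances, and let $(\epsilon_j,\delta_j)\to(0,0)$. Then every accumulation point $z$ of $\{x_j\}$ at which EMFCQ holds is a KKT point of $(P)$.*

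*Proof.* Let $y_i^j$ and $\lambda_i^j$ be the indices and multipliers of $x_j$. Pass to a subsequence along which $x_j\to z$, the number $r$ is constant, and $y_i^j\to y_i\in Y$. Then $z\in X\cap F$ and $g(z,y_i)=0$.

Take an MF direction $d$ at $z$, and take $c,B$ from Lemma 2.2. For large $j$ we have $x_j\in B$ and $g(x_j,y_i^j)\ge-\delta_j>-c$. Hence (2.4) gives $d^\top\nabla_xg(x_j,y_i^j)\le-c$. Taking the inner product of $d$ with the vector in (3.2), we obtain

$$
c\sum_{i=1}^r\lambda_i^j\le d^\top\nabla f(x_j)+\epsilon_j\|d\|.
$$

The multipliers are thus bounded, and they converge along a further subsequence. Passing to the limit in (3.2) proves the claim. □

Bounding multipliers by an MF direction is a classical argument; see Gauvin [4]. Related limit theorems for other discretization methods appear in [12, section 3] and [1].

## 4. Generalizations and remarks.

### 4.1. Generalizations.

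The bound $0\le f(x^*)-\nu\le Ce$ uses only that the feasible set $M$ of the approximate problem is closed and satisfies

$$
\{x\in X\mid g(x,y)\le-e\ \ \forall y\in Y\}\subseteq M\subseteq X\cap F.
$$

Under (A), it therefore holds for every such $M$ when $e\ge0$ is small. The same proof allows $X$ to be any compact convex set and $Y$ any compact metric space. Of the smoothness of $g$, it needs only the joint continuity of $g$ and $\nabla_xg$.

### 4.2. Convergence of the regions.

We did not use the intermediate results [15, Theorem 3.4 and Lemma 3.5], but they are easily recovered. Let $F^o=\{x\mid\max_{y\in Y}g(x,y)<0\}$.

The estimate $g(z+td,y)\le-ct$ in (3.1) holds for small $t>0$ at any $z\in F$ with an MF direction $d$. Hence EMFCQ on $F$ implies $cl(F^o)=F$.

Now suppose that $cl(F^o)=F$ and $|T_k|\to0$. By (2.2), each point of $F^o$ lies in $F(\alpha^k,T_k)$ for all large $k$. The inner limit of these sets is closed, so it contains $F$. Conversely, let $x_k\in F(\alpha^k,T_k)$ tend to $x$ along a subsequence. Each $y\in Y$ is a limit of nodes $y_k\in T_k$, so $g(x,y)=\lim g(x_k,y_k)\le0$. The outer limit is thus contained in $F$, and $F(\alpha^k,T_k)\to F$.

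### 4.3. Comparison with existing proofs.

The difficulty in the main theorem is to find, near a solution, a point that satisfies all the constraints with a common margin. The other arguments known to us handle it as follows.

- The proof of [15, Lemma 3.5] bounds the directional derivative on the active set and extends the bound to a nearly active set. It then needs a remainder estimate that is uniform on that set and a separate estimate on the complement. Set convergence carries the result to the minimizers.
- Epi-convergence [7], mentioned in [15] as an alternative, replaces the last step. It still requires feasible recovery sequences, whose construction is the difficulty just described.
- Danskin's theorem [2] or Robinson's stability theorem [10] supplies the required points. The uniformity in $y$ is then established inside the cited theorem.
- The analysis in [9] assumes that a nearly optimal Slater point exists. The direct argument in [11] assumes convexity in $x$.

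In the present proof, the uniformity comes from Lemma 2.2 alone. Because $x$ and $w$ vary independently in (2.4), the exact mean value formula can be inserted. No remainder estimate, nearly active set, derivative of a maximum function, or limit of sets is needed.

## 5. An example.

Let $n=1$, $Y=[0,1]$,

$$
f(x)=x,\qquad g(x,y)=x(1-x)-y^2.
$$

Then $F=(-\infty,0]\cup[1,\infty)$. On $F$, a constraint is active only at $x=0$ and $x=1$, where $\nabla_xg=\pm1$. Hence EMFCQ holds on all of $F$. Moreover, $x=2$ is a Slater point.

Use the nested uniform subdivisions with mesh size $h=2^{-k}$ and a common parameter $\alpha\ge2$. All margins equal $e=\alpha h^2/8$, and the node $\tau=0$ gives the strongest constraint. In each case below, the approximate problem has the unique solution

$$
x_h=\tfrac12\big(1+\sqrt{1+4e}\big).
$$

1. Let $X=[\frac12,2]$ and $\alpha=2$. Then (A) holds, $\nu=1$, and $f(x_h)-\nu=h^2/4+O(h^4)$. The order in Theorem 3.1 is therefore sharp.
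2. Let $X=[0,2]$ and $\alpha=2$. The only solution of $(P)$ is $0$, whereas $x_h\to1$. Every MF direction at $0$ points out of $X$. Thus EMFCQ and the Slater condition do not suffice without a condition involving the box.
3. Let $X=[\frac12,2]$ and $\alpha=2/h^2$. Then $x_h=(1+\sqrt2)/2$ for every $h$, although the solution of $(P)$ is $1$. Thus the upper bound in (2.1) cannot simply be omitted.

## 6. Conclusions.

The convergence theorem of Wang and Yuan follows from one uniform continuity argument and one application of the mean value theorem. With bounded parameters, it is enough that a single solution has an MF direction that respects the box, and the error in the optimal value is then $O(|T|^2)$. Inequality (2.4) also bounds the approximate multipliers. A count of cells bounds the number of refinements in the adaptive algorithm by $O(\delta^{-1/2})$, whenever its subproblems can be solved as prescribed.
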